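# Median Matrix Completion: from Bounded Entries to a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times n$ median matrix of rank $r$ from $N$ noisy entries. When the entries are no larger than the noise, about $rn$ observations suffice for a convex estimator, as they do for the mean matrix. We show that this parallel breaks down once the bound on the entries is removed. About $rn$ observations remain sufficient statistically. However, with $r^{1.3}n$ observations, no low-degree estimator can predict even the sign of an entry, although the matrix is incoherent and well conditioned. More generally, the computational exponent is at least the best exponent in Forster's sign-rank inequality. A polynomial gap persists for i.i.d. symmetric noise with a smooth density. In the other direction, we give a polynomial-time procedure that attains the optimal rate for every rank-$r$ matrix once $N\gtrsim r^2n$. It requires no incoherence, no bound on the entries and no moments of the noise.

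## 1 Introduction

Matrix completion (MC) aims to recover a low-rank matrix from a small random subset of its entries. We observe
$$Y_{ij}=A_{ij}+\epsilon_{ij},\qquad (i,j)\in\Omega, \tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ has rank at most $r$. In ratings and other large data sets, the noise is often heavy-tailed, and its law may vary across entries. It is then natural to let $A_{ij}$ be the median of $Y_{ij}$. This problem is called median MC.

A central question is whether this robustness has a computational price. Liu, Mao and Wong (2020) proposed to reduce median MC to a few least squares problems built from pseudo data. Their conditions require $|A_{ij}|\le a$ and a noise density of at least $c$ on $[-2a,2a]$. A density integrates to one, so these conditions force $a\le 1/(4c)$. The signal can therefore be no larger than the noise, up to constants.

The ordinary sample median has no such restriction, since its accuracy depends only on the noise near zero. We ask whether the same holds for matrices, and whether the median is then still as easy to compute as the mean.

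### 1.1 Related Work

Elsener and van de Geer (2018) and Alquier, Cottet and Lecué (2019) analyzed the nuclear-norm regularized absolute deviation estimator over matrices with bounded entries. For fully observed matrices, d'Orsi et al. (2021) obtained an error proportional to the noise scale plus the largest entry. Wang and Fan (2022) treated incoherent matrices under noise of finite variance. Exact recovery from gross errors is known under a joint incoherence condition (Candès et al., 2011; Li, 2013).

Kelner et al. (2023) removed all assumptions except the rank. From $rn^{1+o(1)}$ entries, up to logarithmic factors in the relative accuracy, they recover 99% of the rows and columns. Their error is bounded by the Frobenius norm of the noise. That bound does not decrease with the sample size and is uninformative for heavy tails.

The closest hardness result is due to Chen (2015). Assuming that planted clique is hard, he showed that exact sparse-plus-low-rank decomposition is intractable beyond rank $\sqrt n$ without joint incoherence. His hard instance hides a vanishing fraction of the entries, so it does not prevent accurate estimation of almost all of them. Tanner, Thompson and Vary (2019) related matrix non-rigidity to the ill-posedness of robust PCA.

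### 1.2 Our Goal and Contributions

We ask only for accuracy on 90% of the entries. Up to logarithmic factors in $r$, our results describe three regimes.

| Sample size | Result |
|---|---|
| $N\gtrsim rn$ | An exhaustive search attains the optimal rate $\sqrt{rn/N}$ (Proposition 1). |
| $N\le r^{1.3}n$ | Low-degree estimators cannot predict the signs of the entries (Theorem 1). |
| $N\gtrsim r^2n$ | A polynomial-time procedure attains the optimal rate (Theorem 2). |

Theorem 1 is the main result. To our knowledge, it is the first statistical–computational gap for estimating typical entries of a median matrix. It exploits a property that the mean lacks: the median commutes with increasing transformations. Such a transformation can turn a low-rank matrix into one whose singular values are all small.

Theorem 2 shows that the gap is at most quadratic in the rank. We do not determine the exact exponent. We prove that it is at least an extremal constant $\kappa_\star\in[1.3,2]$ from the theory of sign rank. Lowering the exponent 2 by a low-degree method would thus require a polynomial improvement of the inequality of Forster (2002) for all sign matrices.

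## 2 Model and Algorithms

### 2.1 The Target and the Loss

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. Each row has on the order of $d$ observed entries, and $N=dn$. The noise is described by a scale $\sigma$ and a mass $\gamma$, as specified in Section 3.

An arbitrary low-rank matrix may have one huge unobserved entry, so some entries must be excused. Let $\mathrm{Err}(\widehat A)$ be the smallest $e$ such that $|\widehat A_{ij}-A_{ij}|\le e$ for at least 90% of the pairs $(i,j)$.

### 2.2 A Depth Estimator

As a statistical benchmark, we use a version of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020). Define
$$\Psi(X,H)=\sum_{(i,j)\in\Omega}\mathbb I[H_{ij}\ne0]\Big(\mathbb I[(Y_{ij}-X_{ij})H_{ij}>0]-\tfrac12\Big).$$
Let $\widehat A_{\rm depth}$ minimize $\max_{\operatorname{rank}H\le2r}\Psi(X,H)$ over matrices $X$ of rank at most $r$.

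### 2.3 The Idea of Rescaling

The sign of a residual does not change when its row or column is multiplied by a positive number. Our procedure uses this freedom to shrink the rows and columns on which the current estimate is poor. It restores them as the estimate improves. The shrinking rule borrows from filtering in robust statistics (Diakonikolas et al., 2016) and leverage reweighting (Cohen et al., 2015). Diakonikolas, Kane and Tzamos (2021) used rescaling for a related purpose in learning halfspaces.

Divide the data by $\sigma$, so that $\sigma=1$. Call rows and columns *lines*. A vector $u\in[0,\infty)^{2n}$ has one coordinate for each line, and we set
$$M[u]_{ij}=2^{-u_{\mathrm{row}\,i}-u_{\mathrm{col}\,j}}M_{ij}.$$
Increasing $u$ cannot increase any of the four norms of $M[u]$.

Let $\Omega'$ be obtained from $\Omega$ by deleting all lines with more than $4\bar cd$ observations, where $\bar c$ is the constant in Condition (C1) below. For a large constant $C_0$, put
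$$\lambda=C_0\sqrt d,\qquad \theta=10^4\,\frac{\lambda n}{\gamma d},\qquad t=200r\theta.$$

The *energy* of row $i$ of $M$ is $[(MM^{\rm T})^{1/2}]_{ii}$, and its *leverage* is $[MM^{\rm T}(MM^{\rm T}+\theta^2I)^{-1}]_{ii}$. For columns, replace $M$ by $M^{\rm T}$. The energies of all lines sum to $2\|M\|_*$. The leverages sum to $2\dim_\theta(M)$, where, in terms of the singular values,
$$\dim_\theta(M)=\sum_k\frac{\sigma_k(M)^2}{\sigma_k(M)^2+\theta^2}.$$
To *filter* by a nonnegative score vector $e$ means to replace $u$ by $u+e/\|e\|_\infty$.

**Algorithm 1 (Rescaled least absolute deviation MC).** Start from $X=0$ and $u=0$.

1. Compute $Z$ minimizing $\sum_{\Omega'}|(Y-Z)[u]_{ij}|+\lambda\|(Z-X)[u]\|_*$. Put $\Delta=(Z-X)[u]$.
2. If $\|\Delta\|_*>28t$, filter by the energies of $\Delta$ and return to Step 1.
3. While $\dim_\theta(Z[u])>18r$, filter by the leverages of $Z[u]$.
4. Update $X$ so that $X[u]$ is the rank-$36r$ truncated SVD of $Z[u]$.
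5. If $\sum_k\min(u_k,1)\le4000t$, output $\widehat A=X$. Otherwise replace $u$ by $(u-1)_+$ and return to Step 1.

The convex program in Step 1 need only be solved to duality gap $\lambda t$. Explicitly, with $R=(Y-Z)[u]$, we need a matrix $G$ supported on $\Omega'$ such that $\|G\|_\infty\le1$, $\|G\|\le\lambda$ and
$$g_1+g_2\le\lambda t,\qquad g_1=\lambda\|\Delta\|_*-\langle G,\Delta\rangle,\qquad g_2=\sum_{\Omega'}(|R_{ij}|-G_{ij}R_{ij}). \tag{2.1}$$

## 3 Theoretical Guarantee

We impose two conditions. Neither restricts $A$.

**(C1)** Entries are observed independently, with probabilities $d/n\le p_{ij}\le\bar cd/n$, where $d\ge1$.

**(C2)** The noise variables are independent of each other and of $\Omega$. For all $i,j$ and $0<s\le\sigma$,
$$\max\{\mathbb P(\epsilon_{ij}\ge s),\ \mathbb P(\epsilon_{ij}\le-s)\}\le\tfrac12-\gamma s/\sigma.$$

Condition (C2) holds if each noise variable has median zero and density at least $\gamma/\sigma$ on $[-\sigma,\sigma]$. The laws may be different and asymmetric. In Proposition 1 and Theorem 2, the constant $C$ depends only on $\bar c$.

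**Proposition 1 (Statistical benchmark).** *Suppose that (C1)–(C2) hold and $N\ge Crn/\gamma^2$. For every $A$ of rank at most $r$, with probability at least 0.9,*
$$\mathrm{Err}(\widehat A_{\rm depth})\le\frac{C\sigma}{\gamma}\sqrt{\frac{rn}{N}}. \tag{3.1}$$

This is the usual optimal rate. Indeed, take $r$ equal groups of identical columns and Gaussian noise with standard deviation $\sigma/(5\gamma)$, where $\gamma\le1/5$. The problem then splits into $rn$ location problems, each with $O(N/(rn))$ observations on average.

We now turn to computation. A function of the data has *degree at most $D$* if, for each $\Omega$, it is a sum of square-integrable functions that each depend on at most $D$ observed values. This is the coordinate degree, as in Kunisky (2024). It covers polynomials of degree $D$ applied after arbitrary entrywise transformations.

For a $q\times q'$ matrix $B$, let $\|B\|_\circ=\|B\|/\sqrt{qq'}$. Define
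$$\kappa_\star=\sup_M\frac{2\log(1/\|\operatorname{sign}M\|_\circ)}{\log\operatorname{rank}M},$$
where $M$ ranges over real matrices of rank at least two with no zero entry. Forster (2002) proved that $\operatorname{rank}M\ge1/\|\operatorname{sign}M\|_\circ$, so $\kappa_\star\le2$. We will verify that $\kappa_\star\ge2\log_2(\pi/2)>1.3$.

**Theorem 1 (Computational gap).** *Fix either (i) any $\kappa\in(1,\kappa_\star)$, or (ii) $\kappa=1.03$. Let $r$ be sufficiently large, let $\Lambda,\sigma>0$ be arbitrary, and suppose that*
$$N\le r^\kappa n,\qquad p_{ij}=d/n,\qquad n\ge(2Dr)^{32}.$$
*There are a random matrix $A$ of rank at most $r$ and noise satisfying (C2) given $A$, such that for every $(i,j)$,*
$$\mathbb P(A_{ij}\ge\Lambda)\ge0.49,\qquad\mathbb P(A_{ij}\le-\Lambda)\ge0.49,$$
*and every function $f$ of degree at most $D$ satisfies*
$$|\operatorname{Cov}(f,\operatorname{sign}A_{ij})|\le2n^{-1/4}(\mathbb Ef^2)^{1/2}. \tag{3.2}$$
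*Moreover, $\|A\|_\infty\le\Lambda r^{C}$, where $C$ depends only on $\kappa$, and the following hold.*

*In case (i), $\gamma\ge(\log r)^{-C}$. For $\kappa=1.3$, the coherence and condition number of $A$ tend to one in probability as $r\to\infty$.*

*In case (ii), $\gamma=1/6$. The noise is i.i.d., independent of $A$, and has a symmetric Lipschitz density.*

Suppose that an estimator has $\mathrm{Err}(\widehat A)<\Lambda$ with probability 0.9. At a uniformly random entry, $\widehat A$ and $A$ then have the same nonzero sign with probability at least 0.78. The average covariance of their signs is therefore at least $1/2$. For $\Lambda\ge\sigma$, Proposition 1 achieves this from $rn\operatorname{polylog}(r)$ observations. By (3.2), functions of degree polynomial in $n$ fail with $r^{1.3}n$ observations, however large $\Lambda/\sigma$ is.

The rank may be a small power of $n$. The same matrices under Gaussian noise of standard deviation $\sigma$, with $\Lambda/\sigma$ a large constant, can then be estimated from $rn^{1+o(1)}$ entries (Kelner et al., 2023). In this sense, the median is polynomially harder than the mean.

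Inequality (3.2) is unconditional. Reading it as a bound on all efficient algorithms relies on the usual low-degree heuristic (Schramm and Wein, 2022), which has known exceptions (Jia and Vijayaraghavan, 2026). Our instances are labeled block models below the Kesten–Stigum threshold, a standard setting for that heuristic.

**Theorem 2 (Polynomial-time estimation).** *Suppose that (C1)–(C2) hold and $N\ge Cr^2n/\gamma^2$. For every $A$ of rank at most $r$, the following holds with probability at least 0.9. Algorithm 1 stops after $O(n\log(n+n\|A\|_\infty/\sigma))$ convex fits and singular value decompositions. There are sets $I$ of rows and $J$ of columns, each omitting at most a fraction $O(\gamma^{-1}\sqrt{r^2n/N})$, such that*
$$\frac1{n^2}\sum_{i\in I,\,j\in J}(\widehat A_{ij}-A_{ij})^2\le\frac{C\sigma^2}{\gamma^2}\,\frac{rn}{N}.$$
*In particular, $\widehat A$ satisfies (3.1).*

The size of $A$ affects only the running time, and does so logarithmically. Neither the sample size nor the error has a logarithmic factor.

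### 3.1 Main Lemmas and Proof Outline

The first lemma shows that a median can be determined by observations that carry almost no information about it.

**Lemma 1.** *Let $\ell\ge1$ be an integer and let $g$ be strictly increasing on $\{-\ell-1,\dots,\ell+1\}$. There are a probability measure $Q$ and a signed measure $R$ of total mass zero with the following property. For each integer $|L|\le\ell$, the measure $P_L=Q+(L/\ell)R$ is a probability measure, $|R|\le P_L$, and*
$$P_L\{y>g(L)\}=P_L\{y<g(L)\}=\tfrac12-\tfrac1{16\ell}.$$

Thus the law is affine in $L$, while its median is $g(L)$. We will construct a matrix $L$ of small spectral norm for which $g(L)$ has low rank.

The second lemma turns a small spectral norm into a lower bound. A *centered kernel* is a function $\mathcal X\times\mathcal Y\to[-1,1]$ on finite sets whose row and column means are zero.

**Lemma 2.** *Draw independent uniform types $x_1,\dots,x_n\in\mathcal X$ and $y_1,\dots,y_n\in\mathcal Y$. Observe entries independently with probability $d/n$. Given the types, let the $Y_{ij}$ be independent with laws $P_{x_iy_j}$, where*
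$$P_{xy}=Q+\sum_{a=1}^mB_a(x,y)R_a.$$
*Assume that the $B_a$ are centered kernels with $\|B_a\|_\circ\le\eta\le1$. Assume that the $R_a$ have total mass zero and $|R_a|\le\beta P_{xy}$ for all $x,y$. If $d(m\beta\eta)^2\le1$ and $n\ge(2D/\eta)^{32}$, then*
$$|\mathbb E[f\,T(x_1,y_1)]|\le n^{-1/4}(\mathbb Ef^2)^{1/2}$$
*for every centered kernel $T$ and every $f$ of degree at most $D$.*

Its proof adapts the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025).

For Theorem 1(i), we take a tensor power of a fixed matrix. Ranks multiply, and so do the spectral norms of sign patterns. The logarithms of the magnitudes add, which allows an increasing transformation to flatten them. For case (ii), we adapt the interpolation behind the non-rigidity of the Hadamard matrix (Alman and Williams, 2017).

For Theorem 2, we compare the weights $u$ with unknown weights $v$ under which the error has small nuclear norm. Whenever a filter runs, a fixed share of its score lies on lines where $u$ is too small. This yields a decreasing potential.

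## 4 Conclusion

Median MC does not need a bound on the entries to attain the optimal rate. Removing the bound has a computational price, however. In the low-degree model, the required sample size is at least $r^{\kappa_\star-o(1)}n$, while $O(r^2n)$ observations suffice in polynomial time. Finding the exact exponent remains open. Algorithm 1 is also not tuned for speed, and it takes $r$, $d$, $\sigma$ and $\gamma$ as inputs.

## Appendix A: Proofs

### A.1 The Computational Gap

**Proof of Lemma 1.** Put $\omega=1/(8\ell)$. Let $Q$ give mass $\omega$ to each of $g(-\ell),\dots,g(\ell)$. Split the remaining mass equally between $g(\pm(\ell+1))$, so that each receives at least $5/16$. Let
$$R=\tfrac18\big(\delta_{g(\ell+1)}-\delta_{g(-\ell-1)}\big).$$
Under $P_L$, both extreme points have mass at least $3/16$, so $|R|\le P_L$. The mass above $g(L)$ is
$$(\ell-L)\omega+\frac{1-(2\ell+1)\omega}{2}+L\omega=\frac{1-\omega}2.$$
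The same calculation applies to the mass below $g(L)$. ∎

**Proof of Lemma 2.** Regard entries as edges between rows and columns, and write $T=T(x_1,y_1)$. For an edge set $\alpha$ with labels $a\in\{1,\dots,m\}^\alpha$, let $c_{\alpha,a}$ be the joint cumulant of $T$ and the variables $B_{a_e}(e)$, $e\in\alpha$. Here $B_a(e)=B_a(x_i,y_j)$ and $P_e=P_{x_iy_j}$ for $e=(i,j)$. The moment–cumulant relation gives
$$\mathbb E\Big[T\prod_{e\in\alpha}B_{a_e}(e)\Big]=\sum_{\alpha'\subseteq\alpha}c_{\alpha',a|_{\alpha'}}\,\mathbb E\prod_{e\in\alpha\setminus\alpha'}B_{a_e}(e). \tag{A.1}$$

*A dual function.* Define
$$U=\sum_{\alpha\subseteq\Omega,\ |\alpha|\le D}\ \sum_a c_{\alpha,a}\prod_{e\in\alpha}\frac{dR_{a_e}}{dP_e}(Y_e).$$
Given the types, each density ratio has mean zero and is bounded by $\beta$.

Fix $\Omega$, and suppose that $f$ depends only on a set $W$ of at most $D$ edges. Only terms with $\alpha\subseteq W$ contribute to $\mathbb E[fU]$. Expand each remaining $P_e$ as $Q+\sum_aB_a(e)R_a$. The coefficient of
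$$\int f\ d\Big(\bigotimes_{e\in\alpha}R_{a_e}\otimes Q^{\otimes(W\setminus\alpha)}\Big)$$
is the left side of (A.1) in $\mathbb E[fT]$, and the right side in $\mathbb E[fU]$. By linearity, $\mathbb E[fT]=\mathbb E[fU]$ for all $f$ of degree at most $D$. It suffices to show that $\mathbb EU^2\le n^{-1/2}$.

Terms of $U$ with distinct $\alpha$ are orthogonal. Averaging over $\Omega$ and using $d(m\beta)^2\le\eta^{-2}$, we obtain
$$\mathbb EU^2\le\sum_{|\alpha|\le D}(n\eta^2)^{-|\alpha|}\max_ac_{\alpha,a}^2. \tag{A.2}$$

*Bounding a cumulant.* Add a root edge $(1,1)$ to $\alpha$, forming a multigraph. If it is disconnected, the cumulant vanishes by independence. If it has a vertex of degree one, the cumulant vanishes by centering. Otherwise it has $|\alpha|+1-j$ vertices for some $j\ge0$.

Call the two root vertices and all vertices of degree at least three *nodes*. Since $\sum(\deg-2)=2j$, there are at most $2j+2$ nodes. They split $\alpha$ into
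$$\nu=j-1+\#\{\text{nodes}\}\le3j+1$$
paths, some of which may be closed.

The cumulant is a sum over partitions $\pi$ of the edges. Each term is a product of block moments with coefficient $\pm(|\pi|-1)!$. By centering, a term vanishes unless each path lies within one block.

Given the types of the nodes, a path of length $h$ has expectation at most $\eta^{h-2}$ in absolute value. For $h=1$ this is immediate. For $h\ge2$, the end edges give functions of $L^2$ norm at most one, and each interior edge acts as an operator of norm at most $\eta$. The absolute coefficients sum to at most $(\nu+1)^{\nu+1}$, and $\nu\le D$. Hence
$$|c_{\alpha,a}|\le(2D)^{\nu+1}\eta^{|\alpha|-2\nu}.$$

*Counting graphs.* For fixed $j$, specify the number of nodes and the endpoints and length of each path. There are at most $(2D)^{3(3j+1)+1}$ choices. The non-root vertices can then be labeled in at most $n^{|\alpha|-1-j}$ ways. Substitution in (A.2) gives
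$$\mathbb EU^2\le\sum_{j\ge0}n^{-1-j}(2D/\eta)^{15j+8}\le\sum_{j\ge0}n^{-17(j+1)/32}\le n^{-1/2},$$
where the last step uses $n\ge2^{32}$. ∎

**Proof of Theorem 1(i).** Choose a matrix $M$ with no zero entry, rank $\rho\ge2$ and $\eta_0=\|\operatorname{sign}M\|_\circ$, such that $\eta_0^{-2}>\rho^\kappa$. Let $k=\lfloor\log_\rho r\rfloor$.

A row type $x$ consists of a sign $x^0$ and $k$ row indices $x^1,\dots,x^k$ of $M$. Define column types similarly, and set
$$A(x,y)=\Lambda'x^0y^0\prod_{l=1}^kM_{x^ly^l}.$$
Choose $\Lambda'>0$ so that $\min|A(x,y)|=\Lambda$. The matrix $A_{ij}=A(x_i,y_j)$ has rank at most $\rho^k\le r$. Its entries are symmetrically distributed and bounded by $\Lambda r^C$.

*Replacing logarithms by small integers.* Let $h$ be the number of entries of $M$, and let $c\in\mathbb R^h$ list the logarithms of their absolute values. We claim that some $z\in\mathbb Z^h$ with $\|z\|_\infty\le h!\,k^h$ satisfies
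$$\operatorname{sign}\langle z,b\rangle=\operatorname{sign}\langle c,b\rangle\quad\text{for all }b\in\{-k,\dots,k\}^h. \tag{A.3}$$
This is a standard rounding fact; compare Frank and Tardos (1987). To prove it, impose $\langle z,b\rangle\ge1$ when $\langle c,b\rangle>0$, and $\langle z,b\rangle=0$ when $\langle c,b\rangle=0$. This polyhedron contains a multiple of $c$. A minimal face is the solution set of a subsystem of equalities. Apply Cramer's rule to that subsystem and multiply by the positive common denominator.

Regard $z$ as a matrix of the same shape as $M$. Define
$$L(x,y)=\operatorname{sign}A(x,y)\Big(1+k\|z\|_\infty+\sum_{l=1}^kz_{x^ly^l}\Big).$$
This is an integer with $1\le|L|\le\ell:=1+2k\|z\|_\infty$.

For each pair $(x,y)$, count how often each entry of $M$ occurs in the product. Apply (A.3) to the difference of two such count vectors. It shows that $|L|$ and $|A|$ order the pairs in the same way, including ties. Their signs also agree. Thus $A=g(L)$ for a strictly increasing $g$, which we extend to $\{-\ell-1,\dots,\ell+1\}$.

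*The spectral norm.* Apart from the factor $x^0y^0$, the kernel $L$ is a sum of $k+1$ tensor products. Each contains at least $k-1$ copies of $\operatorname{sign}M$. Therefore
$$\|L\|_\circ\le(1+k\|z\|_\infty)\eta_0^k+k\|z\|_\infty\eta_0^{k-1}\le\ell\eta_0^{k-1}.$$
The factor $x^0y^0$ makes both $L/\ell$ and $\operatorname{sign}A$ centered.

Draw $Y_{ij}$ from the law $P_{L(x_i,y_j)}$ of Lemma 1. Then (C2) holds for every $\sigma$, with $\gamma=1/(16\ell)\ge(\log r)^{-C}$. Apply Lemma 2 with $m=\beta=1$, $\eta=\eta_0^{k-1}$ and $T=\operatorname{sign}A$. For large $r$ we have $d\eta^2\le r^\kappa\eta^2\le1$, and Forster's inequality gives $1/\eta\le r$. This proves (3.2).

*An explicit base matrix.* For $0\le a,b<q$, take
$$M_{ab}=\sin\big(\pi(a-b+\tfrac12)/q\big).$$
It has rank two, and its entries are positive exactly when $a\ge b$. Hence $\operatorname{sign}M=\sum_{j=0}^{q-1}V^j$, where $V$ is the cyclic shift with its wrap-around entry negated. The matrix $V$ is orthogonal and $V^q=-I$. Thus $\operatorname{sign}M$ is normal, with eigenvalues $2/(1-\zeta)$ for $\zeta^q=-1$. It follows that
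$$\eta_0=\frac1{q\sin(\pi/2q)}\longrightarrow\frac2\pi.$$
This proves $\kappa_\star\ge2\log_2(\pi/2)$, and a fixed large $q$ serves for $\kappa=1.3$.

For this base, $A_{ij}/\Lambda'$ is the inner product of two unit vectors in $\mathbb R^{2^k}$. The row vectors are i.i.d. with second-moment matrix $2^{-k}I$, as are the column vectors. Either factor matrix $W$ therefore satisfies
$$\mathbb E\|2^kn^{-1}W^{\rm T}W-I\|_F^2\le4^k/n\to0.$$
So the condition number tends to one. The same holds for the coherence, which is $n/2^k$ times the largest squared row norm of the singular vector matrices. ∎

**Proof of Theorem 1(ii).** Let $k=\lfloor(\log_2r)/0.965\rfloor$. Both type sets are the group $\mathcal G\subset\mathbb F_2^k$ of vectors of even Hamming weight. By interpolation, there is a polynomial $P$ of degree at most $0.39k$ with
$$P(w)=(-1)^{w/2}\quad\text{for all even }w\in[0.11k,0.89k].$$
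Set $A(x,y)=\Lambda P(|x+y|)$. Newton's interpolation formula gives $|A|\le\Lambda2^{O(k)}$.

Let $h_2$ denote binary entropy. Expanding in the variables $(-1)^{x_l+y_l}$ gives
$$\operatorname{rank}A\le\sum_{j\le0.39k}\binom kj\le2^{h_2(0.39)k}\le r,$$
since $h_2(0.39)<0.965$. Also $h_2(0.11)<1/2$. So at most a fraction $4\cdot2^{-k/2}$ of $\mathcal G$ has weight outside the interpolation range.

Put $\chi(z)=(-1)^{|z|/2}$ on $\mathcal G$. For every $\xi\in\mathbb F_2^k$,
$$\Big|\sum_{z\in\mathcal G}\chi(z)(-1)^{\langle\xi,z\rangle}\Big|=\Big|\operatorname{Re}\prod_{l=1}^k\big(1+\mathrm i(-1)^{\xi_l}\big)\Big|\le2^{k/2}.$$
Thus all normalized Fourier coefficients of $\chi$, including its mean, are at most $2\cdot2^{-k/2}$ in absolute value. In particular, each value $\pm\Lambda$ has probability tending to $1/2$.

Let $\mathcal V$ be the set of values of $A(x,y)$, and let $m=|\mathcal V|\le k+1$. For $a\in\mathcal V$, let $\pi_a$ be its probability and set $B_a=\mathbb I[A=a]-\pi_a$. These kernels depend only on $x+y$, so they are centered. Their normalized spectral norms are their largest absolute Fourier coefficients. Within the interpolation range, $\mathbb I[A=a]$ equals $(1\pm\chi)/2$ or zero. Hence
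$$\|B_a\|_\circ\le\eta:=5\cdot2^{-k/2}.$$

Take i.i.d. noise distributed as
$$\epsilon=\sigma\xi+\sum_{a\in\mathcal V}a\zeta_a.$$
Here $\xi$ is standard normal, $\mathbb P(\zeta_a=j)\propto(8m)^{-|j|}$ for $j\in\mathbb Z$, and all these variables are independent. The noise has a symmetric Lipschitz density. All $\zeta_a$ vanish with probability at least $3/4$, and the standard normal density exceeds 0.24 on $[-1,1]$. So (C2) holds with $\gamma=1/6$.

Let $P_a$ be the law of $a+\epsilon$. Shifting $\zeta_a$ by one shows that $P_a$ is within a factor $8m$ of the law of $\epsilon$. Therefore $P_a\le64m^2P_{a'}$ for all $a,a'$. Apply Lemma 2 with
$$Q=\sum_a\pi_aP_a,\qquad R_a=P_a-Q,\qquad\beta=64m^2,\qquad T=\tfrac12(\operatorname{sign}A-\mathbb E\operatorname{sign}A).$$
Since $1/0.965>1.03$, we have $d(m\beta\eta)^2\le1$ for large $r$. Also $1/\eta\le r$. This proves (3.2). ∎

### A.2 The Statistical Benchmark

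**Proof of Proposition 1.** Write $X$ and $H$ as products of factors, using $6rn$ real parameters. Given the data, each indicator in $\Psi$ is determined by the signs of at most two quadratic polynomials. By the sign-pattern bound of Warren (1968), these families have VC dimension $O(rn)$. Symmetrization and the entropy integral give
$$\mathbb EV\le Cn\sqrt{rd},\qquad V:=\sup_{X,H}|\Psi(X,H)-\mathbb E\Psi(X,H)|.$$

By (C2), $\mathbb E\Psi(A,H)\le0$ for all $H$, whereas
$$\mathbb E\Psi(X,A-X)\ge\frac{\gamma d}n\sum_{i,j}\min\{|A_{ij}-X_{ij}|/\sigma,1\}.$$
At $X=\widehat A_{\rm depth}$, the right side is thus at most $2V$. Apply Markov's inequality first to $V$ and then over the entries. The assumption on $N$ ensures that the resulting quantile lies below the truncation level. ∎

### A.3 The Polynomial-Time Estimator

Take $\sigma=1$. Let $S_{ij}=\operatorname{sign}\epsilon_{ij}$, randomized when $\epsilon_{ij}=0$ so that it is uniform on $\{\pm1\}$. Condition (C2) makes this possible. Write $S'$ for $S$ with the entries outside $\Omega'$ set to zero, and define
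$$\phi_{ij}(h)=2(-S_{ij}h-|\epsilon_{ij}|)_+.$$

**Lemma 3.** *If $C_0$ is large enough, then with probability at least 0.9 we have $\|S'\|\le\lambda/2$ and*
$$\sum_{\Omega'}\phi_{ij}(F_{ij})\ge\frac{\gamma d}n\|F\|_F^2-\lambda t \tag{A.4}$$
*for all $F$ with $\|F\|_\infty\le1$ and $\|F\|_*\le29t$.*

*Proof.* We use the following theorem of Le, Levina and Vershynin (2017). Consider a graph on $q$ vertices with independent edges of probabilities at most $d_0/q$. With probability at least $1-1/q$, the following holds after deleting the edges at any set of at most $10q/d_0$ vertices. The new adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d'})$ of the original expected adjacency matrix in spectral norm, where $d'$ is the new maximum degree.

Apply this to the two bipartite graphs of observed entries with $S_{ij}=1$ and with $S_{ij}=-1$. They have the same expectation. By Chernoff's bound, a line is deleted with probability at most $e^{-2\bar cd}$. Hence $\|S'\|\le C\sqrt d$ outside an event of probability at most $1/n+\bar cde^{-2\bar cd}$. Always $\|S'\|\le4\bar cd$, and $d\le n$, so $\mathbb E\|S'\|\le C\sqrt d$. Chernoff's bound and Cauchy–Schwarz also give $\mathbb E|\Omega\setminus\Omega'|\le Cn$.

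For $0<h\le1$,
$$\mathbb E\phi_{ij}(h)=2\int_0^h\big\{\tfrac12-\mathbb P(\epsilon_{ij}\le-s)\big\}\,ds\ge\gamma h^2,$$
and the same bound holds for $-1\le h<0$. Each $\phi_{ij}$ is 2-Lipschitz and vanishes at zero. By symmetrization and contraction,
$$\mathbb E\sup_F\Big|\sum_\Omega\phi_{ij}(F_{ij})-\mathbb E\sum_\Omega\phi_{ij}(F_{ij})\Big|\le C\big(t\,\mathbb E\|S'\|+\mathbb E|\Omega\setminus\Omega'|\big)\le Ct\sqrt d.$$
Here we used $t\sqrt d\ge n$, and $C$ does not depend on $C_0\ge1$. Passing from $\Omega$ to $\Omega'$ costs at most $2|\Omega\setminus\Omega'|$. Markov's inequality completes the proof. ∎

The remaining arguments are deterministic on this event. They hold simultaneously for all weights, so the data can be reused.

Consider a fit $Z$ computed with weights $u^\circ$. Let $F_{ij}=c_{ij}(A-Z)_{ij}$, where $c_{ij}$ lies between zero and the weight that $u^\circ$ gives to entry $(i,j)$. We claim that
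$$\langle G-S',F\rangle\ge\sum_{\Omega'}\phi_{ij}(F_{ij})-g_2. \tag{A.5}$$
At one entry, put $\delta=|Y-Z|-G(Y-Z)\ge0$. Since $|G|\le1$ and $c\le1$,
$$(G-S)F\ge|c\epsilon+F|-c|\epsilon|-SF-c\delta=2(-SF-c|\epsilon|)_+-c\delta\ge\phi(F)-c\delta.$$
The terms $c\delta$ sum to at most $g_2$, which proves (A.5).

**Lemma 4.** *If $w\ge u^\circ$ and $\|(A-Z)[w]\|_*\le29t$, then there is $w'\ge w$ with*
$$\|w'-w\|_1\le29t,\qquad\|(A-Z)[w']\|_F\le\sqrt r\,\theta.$$

*Proof.* Let $e$ be the energies of $(A-Z)[w]$, and set $w'=w+\frac12\log_2\max(e,1)$ coordinatewise. The energies sum to at most $58t$, which gives the first bound.

By the SVD and Cauchy–Schwarz, each entry of a matrix is at most the geometric mean of its row and column energies in absolute value. So $F=(A-Z)[w']$ has $\|F\|_\infty\le1$ and $\|F\|_*\le29t$. By (A.4) and (A.5),
$$\frac{\gamma d}n\|F\|_F^2\le\tfrac32\lambda\cdot29t+2\lambda t\le46\lambda t.$$
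The definitions of $t$ and $\theta$ now give $\|F\|_F^2\le r\theta^2$. ∎

**Proof of Theorem 2.** We maintain an auxiliary vector $v\ge0$ such that, at every visit to Step 1,
$$\|(A-X)[v]\|_*\le t. \tag{A.6}$$
Initially, all its coordinates equal $\frac12\log_2(1+\|A\|_*)$. Define the nonnegative potential
$$\Theta=\|u\|_1+128\|(v-u)_+\|_1.$$
Call line $k$ *bad* if $v_k-u_k\ge1$. A subscript $g$ on a matrix means that its bad lines are set to zero.

Suppose that bad lines carry at least $1/64$ of a filter's score. If the filter adds $s$ to $u$, then $\Theta$ changes by at most $\|s\|_1-2\|s\|_1\le-1$. We show that every filter has this property.

*The energy filter.* Suppose that bad lines carry less than $1/64$ of the energy of $\Delta$. Write $E=\|\Delta\|_*$, and let $e_R,e_C$ be the total energies of the bad rows and columns. Splitting the SVD into two balanced factors gives
$$\|\Delta-\Delta_g\|_*\le\sqrt E\,(\sqrt{e_R}+\sqrt{e_C})\le E/4.$$
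For $H=(A-X)[u]$, (A.6) gives $\|H_g\|_*\le4t$. Apply (A.5) to $F=H_g-\Delta_g$. Then
$$\begin{aligned}\lambda E-g_1&=\langle G,\Delta-\Delta_g\rangle+\langle G,H_g\rangle-\langle G,F\rangle\\&\le\lambda E/4+4\lambda t+\tfrac\lambda2(4t+E)+g_2.\end{aligned}$$
By (2.1), $E\le28t$, so the filter is not called.

*The leverage filter.* When Step 2 is passed, put $w=\max(v,u)$. Then $\|(A-Z)[w]\|_*\le29t$. Replace $v$ by the vector $w'$ of Lemma 4. This raises $\Theta$ by at most $128\cdot29t=3712t$.

Throughout Step 3, $\|(A-Z)[u]_g\|_F\le4\sqrt r\,\theta$. Since $A[u]_g$ has rank at most $r$, Weyl's inequality gives $\dim_\theta(Z[u]_g)\le17r$.

For any matrix $M$, the leverage of a row $m_i$ equals $m_i^{\rm T}(M^{\rm T}M+\theta^2I)^{-1}m_i$. Deleting rows decreases $M^{\rm T}M$ in the semidefinite order. It therefore increases the leverages of the remaining rows and decreases those of the columns. Deleting the bad rows and then the bad columns shows that
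$$\dim_\theta(M_g)\ge\dim_\theta(M)-\text{(total leverage of the bad lines in }M).$$
If bad lines carry less than $1/64$ of the leverage, we get $\frac{31}{32}\dim_\theta(Z[u])\le17r$. Again the filter is not called.

*Truncation and rescaling.* After Step 3, at most $36r$ singular values of $Z[u]$ exceed $\theta$. The previous $X$ had rank at most $36r$. By the Eckart–Young–Mirsky theorem, the new $X$ satisfies
$$\|(Z-X)[u]\|\le\theta,\qquad\|(Z-X)[u]\|_*\le28t. \tag{A.7}$$
The matrix $A-X$ has rank at most $37r$. Consequently, for any $w\ge u$,
$$\|(A-Z)[w]\|_F\le\sqrt r\,\theta\quad\Longrightarrow\quad\|(A-X)[w]\|_*\le\sqrt{37}\,r\theta+37r\theta\le t/4. \tag{A.8}$$
This follows by pairing $(A-X)[w]=(A-Z)[w]+(Z-X)[w]$ with its polar factor.

Replace $v$ by $\max(v,u)$, which leaves $\Theta$ unchanged. Then (A.8) applies to $v$. If Step 5 does not stop, subtract $\min(u,1)$ from both $u$ and $v$. The nuclear norm grows by a factor of at most four, so (A.6) is restored. The potential falls by more than $4000t$, which exceeds the earlier increase.

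The initial potential is $O(n\log(n+n\|A\|_\infty))$, and $1\le t\le n$. This proves termination and the bound on the number of steps.

*Accuracy.* Consider $u,X,Z$ at termination. Choose $w\ge u$ minimizing $\|w\|_1$ subject to $\|(A-X)[w]\|_*\le t$. The feasible set is nonempty and closed, so a minimizer exists. By (A.7), Lemma 4 applies and yields $w'$.

By (A.8), the vector $w'-\min(w'-u,1)$ is also feasible. Minimality of $w$ implies
$$\|\min(w'-u,1)\|_1\le\|w'-w\|_1\le29t.$$
Together with the stopping rule, this shows that $w'_k<2$ on all but $4029t$ lines. Let $I,J$ be the rows and columns with $w'_k<2$. By Lemma 4 and (A.7),
$$\|(A-X)_{I\times J}\|_F\le16\big(\sqrt r\,\theta+\sqrt{28t\theta}\big)\le C\sqrt r\,\theta.$$
Finally, $\theta/n=O(1/(\gamma\sqrt d))$ and $t/n=O(r/(\gamma\sqrt d))$. These are the stated bounds. For a large enough constant in the sample size condition, $I\times J$ contains at least 95% of the entries. Markov's inequality on $I\times J$ then gives (3.1). ∎

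## References

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. *STOC*.

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47.

Candès, E., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *J. ACM* 58.

Chen, Y. (2015). Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory* 61.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I., Kane, D. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

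Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. *Ann. Statist.* 46.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. arXiv:2308.03661.

Kunisky, D. (2024). Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.

Le, C., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

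Li, X. (2013). Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.* 37.

Liu, W., Mao, X. and Wong, R. K. W. (2020). Median matrix completion: from embarrassment to optimality. arXiv:2006.10400.

Rousseeuw, P. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* 94.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Tanner, J., Thompson, A. and Vary, S. (2019). Matrix rigidity and the ill-posedness of robust PCA and matrix completion. arXiv:1811.05919.

Wang, B. and Fan, J. (2022). Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
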